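\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bbm}
\usepackage{enumerate}
\usepackage{natbib, hyperref}
\usepackage[title]{appendix}

\newtheorem{prop}{Proposition}
\newtheorem{them}{Theorem}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem*{remk}{Remark}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\POW}{\mathrm{POW}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\cG}{\check{\Gamma}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A short proof of oracle equivalence for\\
factor-adjusted multiple testing,\\ with corrected conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Du and Wu (2020) says that two factor-adjusted procedures, the FAT-DW and the AdaFAT, asymptotically match an oracle in false discovery proportion and in power. We show that the statement is false as printed, and give a short, self-contained proof of a corrected one. For the FAT-DW, the power claim is proved as stated. The false discovery claim needs one more condition, which is automatic when the sample size is at most of the order of the number of tests, and is necessary outside degenerate cases. The original bound on the number of tests is not needed for either claim. For the AdaFAT, both claims are proved for any number of iterations, provided that the null loadings identify the factors and the screening levels tend to zero. Neither proviso can simply be omitted.
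\end{abstract}

\section{Introduction}
\label{sec:int}

The procedure of \cite{bh}, BH for short, and its adaptive version in \cite{storey} control the false discovery rate for independent or weakly dependent p-values. When latent factors make the dependence strong, \cite{leek} and \cite{friguet} proposed to estimate the common component and subtract it before testing. \cite{farm}, \cite{lan} and \cite{giglio} developed the theory of this adjustment with principal components.

\cite{duwu} addressed the case in which many of the $m$ hypotheses are false. Their FAT-DW estimates the realized factors by a cross-sectional regression, and their AdaFAT repeats the regression on the hypotheses not yet rejected. Their Theorem 1 asserts that both procedures have the false discovery proportion (FDP) and the power of an oracle. Its proof uses the factor theory of \cite{bn02}, convergence rates that are uniform over all $m$ coordinates, a strong law for dependent variables, and a seven-term expansion of the test statistics. We know of no other proof. \cite{harada} recently obtained related results for a different estimator with known loadings and variances.

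This paper gives a proof that needs none of those four ingredients. The FDP and the power are ratios of averages, so it suffices to treat one coordinate at a time. The loadings are read off from the eigenvector equation and a second moment bound. A single perturbation bound for least squares then covers the FAT-DW and every iteration of the AdaFAT.

The theorem cannot be proved verbatim, because it overlooks two biases. For the FAT-DW, principal components have a bias that matters when the sample size $n$ is much larger than $m$. When $n=O(m)$, which includes the intended regime $m\gg n$, we obtain the full original statement with no added hypothesis, and for general $n$ we find the exact condition. For the AdaFAT, screening at a fixed level truncates the responses of the regression, and the FDP claim fails even when $m\gg n$. Our result for the AdaFAT therefore has added hypotheses.

Several ideas used below are known. \cite{bn20} simplified the theory of principal components through norm bounds and alternative rotations, and our matrix $A'$ is their $H_{NT,4}$. \cite{barigozzi} works from the $m\times m$ sample covariance matrix, as we do. Bounding the surplus eigenvalues by the norm of the noise is standard; see \cite{ahn}. Linear forms of sample eigenvectors are studied in depth by \cite{kl}. The bias of the loadings underlies the condition $\sqrt n/m\to0$ of \cite{bai03}, and \cite{lyu} exhibit it under heteroskedasticity. Truncation bias is classical \citep{hausman}, and confining all iterates of a trimming algorithm to one good region is in the spirit of \cite{jn}.

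Section \ref{sec:des} recalls the model and the procedures. Section \ref{sec:mai} states the theorem, which is proved in Appendices \ref{app:ora}--\ref{app:the}. Section \ref{sec:cou} contains the counterexamples, on which that proof does not depend, and section \ref{sec:con} concludes.

\begin{remk}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and maximum row sum norms, $\lambda_k$ for the $k$th largest eigenvalue, and $Q(X)=I-X(X'X)^{-1}X'$. For $\J\subset\{1,\ldots,m\}$, the $m\times m$ orthogonal projection $Q_\J$ centers the coordinates in $\J$ and sets the others to zero. Limits are taken as $\min\{m,n\}\to\infty$, the positive constants $c,C$ may change from line to line, and ``w.h.p.'' means with probability tending to one. For variables indexed by $j$, the statement $\xi_j=o_p(1)$ means that it holds along every nonrandom sequence $j=j(m,n)$. Equivalently, $\max_jP(|\xi_j|>\epsilon)\to0$ for each $\epsilon>0$, with the maximum outside the probability. The same convention applies to $O_p$.
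\end{remk}

\section{Model Description}
\label{sec:des}

\subsection{Model Setup}

The $n\times m$ data matrix is
\begin{equation*}
  Y=\one_n\alpha'+XB+Z\Gamma+E,
\end{equation*}
where $X$ holds $p$ observed variables, $Z$ holds $q\geq1$ latent factors, $p$ and $q$ are fixed, and $\Gamma=(\gamma_1,\ldots,\gamma_m)$. We test $\alpha_j=0$ for each $j$. The true nulls form a set $\I_0$ of size $m_0$ and the alternatives a set $\I_1$ of size $m_1$. We condition on $X$ and on the parameters, which are independent of $(Z,E)$.

Put $\widetilde X=(\one_n,X)$, $c_n=\|Q(X)\one_n\|$ and $w=Q(X)\one_n/c_n$. All tests are built from
\begin{equation*}
  \vartheta=Y'w=c_n\alpha+\Gamma'\zeta+\eta,\qquad \zeta=Z'w,\quad\eta=E'w.
\end{equation*}
Let $\Sigma$ be the covariance matrix of a row of $E$, and $\sigma_j^2=\Sigma_{jj}$. The oracle and the adjusted statistics are
\begin{equation*}
  t_{ora,j}=\frac{\vartheta_j-\gamma_j'\zeta}{\sigma_j}\quad\text{and}\quad
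  t_{adj,j}=\frac{\vartheta_j-\hat\gamma_j'\hat\zeta}{\hat\sigma_j}.
\end{equation*}

\subsection{Methodology}

Let $\widetilde Y=Q(\widetilde X)Y$ and $\hO=\widetilde Y'\widetilde Y/n$, with eigenvalues $\hat\lambda_1\geq\hat\lambda_2\geq\cdots$, and let $\rho_k=\sum_{l>k}\hat\lambda_l$. Du and Wu define their estimators through the eigenvectors of $\widetilde Y\widetilde Y'$. The singular value decomposition of $\widetilde Y$ turns their definitions into the following ones. The number $\hat q$ minimizes
\begin{equation*}
  IC(k)=\log(\rho_k/m)+k\,g(m,n),\qquad k\leq\kappa,
\end{equation*}
where $\kappa>q$ is fixed, $g\to0$ and $\min\{m,n\}g\to\infty$. If the diagonal matrix $D$ holds the $\hat q$ largest eigenvalues of $\hO$ and the columns of $U$ are corresponding orthonormal eigenvectors, then
\begin{equation*}
  \hG=(\hat\gamma_1,\ldots,\hat\gamma_m)=D^{1/2}U'\quad\text{and}\quad
  \hat\sigma_j^2=\hO_{jj}-\|\hat\gamma_j\|^2.
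\end{equation*}
Regression with an intercept over an index set $\J$ gives
\begin{equation}\label{equ:zeta}
  \hat\zeta_\J=(\hG Q_\J\hG')^{-1}\hG Q_\J\vartheta.
\end{equation}
The FAT-DW takes $\J=\{1,\ldots,m\}$. The AdaFAT proceeds as follows.
\begin{enumerate}[(S1)]
  \item Keep the hypotheses accepted by the ordinary t-tests, $\J_0=\{j:|\vartheta_j|<\psi_0\hat s_j\}$, where $\hat s_j^2=n\hO_{jj}/(n-p-1)$.
  \item For $r\geq0$, set $\J_{r+1}=\{j\in\J_r:|\vartheta_j-\hat\gamma_j'\hat\zeta_{\J_r}|<\psi_{r+1}\hat\sigma_j\}$.
  \item Stop once the rejections no longer change, and use the last $\hat\zeta_{\J_r}$.
\end{enumerate}

\begin{remk}
The original algorithm does not specify the screening critical values $\psi_r$, and its analysis considers the first pass $\J_0$ at a fixed level. Here the $\psi_r$ may depend on the data, and any stopping rule is allowed. Taking $\hat s_j^2=\hO_{jj}$ changes nothing below.
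\end{remk}

\subsection{Multiple Testing Framework}

Fix $t\in(0,1]$ and let $\psi=\Phi^{-1}(1-t/2)$. Hypothesis $j$ is rejected when its two-sided p-value is at most $t$, that is, when $|t_{\cdot,j}|\geq\psi$. If $V_\cdot$ nulls and $S_\cdot$ alternatives are rejected, put $R_\cdot=V_\cdot+S_\cdot$, $\FDP_\cdot=V_\cdot/\max\{R_\cdot,1\}$ and $\POW_\cdot=S_\cdot/\max\{m_1,1\}$. The two conclusions at issue are
\begin{align}
  \E|\FDP_{ora}-\FDP_{adj}|&\to0,\label{equ:fdp}\\
  \E|\POW_{ora}-\POW_{adj}|&\to0.\label{equ:pow}
\end{align}

\section{Analytical Results}
\label{sec:mai}

\subsection{Model Assumptions}

Write $a=Q(\one_m)\alpha$. With constants $0<b_{min}\leq b_{max}<\infty$ and $h<1$, the conditions of Du and Wu are:
\begin{enumerate}[(C1)]
  \item the eigenvalues of $\widetilde X'\widetilde X/n$ lie in $[b_{min},b_{max}]$;
  \item the rows of $(Z,E)$ are i.i.d.\ $N(0,\mathrm{diag}\{I_q,\Sigma\})$ and independent of $X$;
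  \item $|\alpha_j|\geq b_{min}$ on $\I_1$, $\|a\|=O(m^h)$ and $\|\Gamma a\|=o(m/\sqrt n)$;
  \item $\|\gamma_j\|\leq b_{max}$, and $\Gamma Q(\one_m)\Gamma'/m$ has a positive definite limit;
  \item $\|\Sigma\|_\infty\leq b_{max}$ and $b_{min}\leq\sigma_j^2\leq b_{max}$;
  \item $b_{min}\leq|\alpha_j|\leq b_{max}$ on $\I_1$.
\end{enumerate}

\begin{assu}\label{assu1}
Conditions (C1)--(C5) hold.
\end{assu}
\begin{assu}\label{assu2}
Conditions (C1), (C2) and (C4)--(C6) hold.
\end{assu}

The original theorem claims (\ref{equ:fdp}) and (\ref{equ:pow}) whenever $\log m=o(\sqrt n)$, with Assumption \ref{assu1} for the FAT-DW and Assumption \ref{assu2} for the AdaFAT. To correct it, let $\Omega=\Gamma'\Gamma+\Sigma$, and let $\Pi$ project onto the span of the $q$ leading eigenvectors of $\Omega$. We use three more conditions:
\begin{enumerate}[(C1)]
  \setcounter{enumi}{6}
  \item $\sqrt{n/m}\,\|\Pi a\|\to0$;
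  \item $m_0\to\infty$ and $\lambda_q(\Gamma Q_{\I_0}\Gamma')\geq cm_0$;
  \item there are nonrandom $\psi_-\to\infty$ and $\psi_+=o(\sqrt n)$ such that, w.h.p., $\inf_r\psi_r\geq\psi_-$ and $\psi_0\leq\psi_+$.
\end{enumerate}

Condition (C7) is the last part of (C3), written for the subspace that principal components actually estimate. Condition (C8) is the analogue of (C4) for the true nulls and allows $m_0/m\to0$; \cite{harada} uses a similar condition. When $\log m=o(n)$, (C9) holds for Bonferroni screening at a fixed level and for BH screening at level $1/\log n$. It does not restrict the final threshold $t$.

\subsection{Main Results}

The first proposition reduces the comparison with the oracle to consistency, with no rates.

\begin{prop}\label{pro:ora}
Under either assumption, suppose that w.h.p.\ $t_{adj,j}=(\vartheta_j-\check\gamma_j'\check\zeta)/\hat\sigma_j$ for all $j$, where $\check\gamma_j=\gamma_j+o_p(1)$ and $\hat\sigma_j=\sigma_j+o_p(1)$.
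\begin{enumerate}[(a)]
  \item If $\check\zeta=o_p(\sqrt n)$, then (\ref{equ:pow}) holds, and both powers tend to one in $L_1$ when $m_1\geq1$.
  \item If $\check\zeta=\zeta+o_p(1)$, then (\ref{equ:fdp}) holds as well.
\end{enumerate}
\end{prop}

The second collects what is needed about principal components.

\begin{prop}\label{pro:pca}
Under either assumption:
\begin{enumerate}[(a)]
  \item w.h.p., $\hat q=q$ and $cm\leq\hat\lambda_q\leq\hat\lambda_1\leq Cm$;
  \item there is a $q\times q$ matrix $A$, a function of $\hO$ and $\Gamma$, such that $A'A=I_q+o_p(1)$ and the columns of $\cG=A'\hG$ satisfy $\sum_{j\in\I}\|\check\gamma_j-\gamma_j\|^2=o_p(|\I|)$ for any nonrandom nonempty sets $\I$;
  \item $\hat\sigma_j=\sigma_j+o_p(1)$;
  \item $\|U'(I_m-\Pi)M\|_F=O_p(\|M\|_F/\sqrt{mn})$ for any nonrandom matrices $M$ with $m$ rows.
\end{enumerate}
\end{prop}

Let $\check\zeta_\J$ be (\ref{equ:zeta}) with $\cG$ in place of $\hG$. For invertible $A$ we have $\cG'\check\zeta_\J=\hG'\hat\zeta_\J$, so the statistics have the form required in Proposition \ref{pro:ora}. It remains to control $\check\zeta_\J$, which leads to the theorem.

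\begin{them}\label{the:fdp}
Fix $t\in(0,1]$ and let $\min\{m,n\}\to\infty$.
\begin{enumerate}[(a)]
  \item Under Assumption \ref{assu1}, the FAT-DW satisfies (\ref{equ:pow}). It satisfies (\ref{equ:fdp}) if (C7) holds. Assumption \ref{assu1} already implies (C7) if $n=o(m^{3-2h})$, in particular if $n=O(m)$, and also if $\Sigma$ is a multiple of $I_m$.
  \item Under Assumption \ref{assu2}, (C8), (C9) and $\log m=o(n)$, all passes of the AdaFAT are well defined w.h.p., and it satisfies (\ref{equ:fdp}) and (\ref{equ:pow}) for any stopping rule.
\end{enumerate}
\end{them}

\section{Counterexamples}
\label{sec:cou}

In this section $0<t<1$. We first show that (C7) is exactly what the FAT-DW needs, once the alternatives are not sparse and the nulls load on every factor.

\begin{prop}\label{pro:nec}
Suppose that Assumption \ref{assu1} holds, $m_1\geq cm$ and $\lambda_q(\sum_{j\in\I_0}\gamma_j\gamma_j')\geq cm$. Then the FAT-DW satisfies (\ref{equ:fdp}) if and only if (C7) holds.
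\end{prop}

To see that (C7) can fail, take $q=1$, any $X$ satisfying (C1), and four blocks of $m/4$ indices with
\begin{equation}\label{equ:blocks}
  (\gamma_j,\alpha_j)=(1,0),\quad(-1,0),\quad(1,\theta),\quad(-1,\theta).
\end{equation}
Then $a_j=\pm\theta/2$, $\Gamma a=0$ and $\Gamma Q(\one_m)\Gamma'=m$. Let $\Sigma$ be diagonal with $\sigma_j^2=2+\mathrm{sign}(\gamma_ja_j)$. For any $h\in[1/2,1)$, put $\theta=m^{h-1/2}$ and $n=\lceil m^{3-2h}\rceil$. All hypotheses of the original theorem and of Proposition \ref{pro:nec} hold. The orthonormal vectors $v_1=\Gamma'/\sqrt m$ and $v_2=a/\|a\|$ satisfy
\begin{equation*}
  \Omega v_1=(m+2)v_1+v_2\quad\text{and}\quad\Omega v_2=v_1+2v_2.
\end{equation*}
Hence the leading eigenvector of $\Omega$ is proportional to $v_1+v_2/(\lambda_1(\Omega)-2)$, where $\lambda_1(\Omega)\sim m$, and
\begin{equation*}
  \sqrt{n/m}\,\|\Pi a\|\sim\frac{\theta\sqrt n}{2m}\to\frac12.
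\end{equation*}
So (\ref{equ:fdp}) fails, and the range $n=o(m^{3-2h})$ in Theorem \ref{the:fdp} is sharp. The simplest instance is $\theta=1$ and $n=m^2$. In the original proof, the bound for the loading error applied to $Q(\one_m)\alpha$ leaves out the last term of the expansion numbered (B.2) there.

Next we consider the AdaFAT when the screening levels do not vanish.

\begin{prop}\label{pro:fix}
Let $\log m=o(n)$, and suppose that w.h.p.\ $\inf_r\psi_r\geq\psi_-$ and $\psi_0\leq\psi_+$ for constants $0<\psi_-\leq\psi_+<\infty$.
\begin{enumerate}[(a)]
  \item In the design (\ref{equ:blocks}) with $\theta=1$ and $\Sigma=I_m$, which satisfies Assumption \ref{assu2} and (C8), the AdaFAT violates (\ref{equ:fdp}) for every stopping rule.
  \item In any design satisfying Assumption \ref{assu2} and (C8), the first pass satisfies (\ref{equ:pow}).
\end{enumerate}
\end{prop}

Part (a) covers screening at a fixed p-value threshold. It also covers BH screening at a fixed level $\tau\in(0,1)$. Indeed, every BH threshold is at most $\tau$, and the first is at least $\tau/2$ w.h.p.\ because the $m/2$ alternatives have uniformly vanishing p-values. The original proof re-examines only the term containing $\alpha$ after screening, whereas the selected noise is no longer centered.

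Finally, some condition like (C8) is needed. Assumption \ref{assu2} allows $\alpha=\one_m$, in which case $\J_0$ is empty w.h.p.\ and the AdaFAT is undefined. It also allows $m/2$ nulls that share one loading. Then $Q_{\I_0}\vartheta=Q_{\I_0}\eta$, so even the regression on the exact null set is independent of $\zeta$.

\section{Conclusion}
\label{sec:con}

Oracle equivalence at a fixed threshold follows from coordinatewise consistency, and the latter follows from the eigenvector equation and a perturbation bound for least squares. The argument also shows when the original statement holds for the FAT-DW, and why the AdaFAT should screen at a vanishing level. At a fixed screening level the FDP claim is false and the power claim holds for the first pass under (C8). We make no claim about the power of later passes in that case.

\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{pro:ora}}
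\label{app:ora}

Besides the min-max principle and Weyl's inequality $|\lambda_k(M)-\lambda_k(M_1)|\leq\|M-M_1\|$ for symmetric matrices, the proof of Theorem \ref{the:fdp} uses three textbook facts; see \cite{blm} and \cite{vershynin}.
\begin{enumerate}[(F1)]
  \item If $\xi\sim N(0,\Sigma)$ and $F$ is $K$-Lipschitz, then $\mathrm{var}\,F(\xi)\leq K^2\|\Sigma\|$.
  \item An $n\times m$ matrix of independent $N(0,1)$ entries has expected norm at most $\sqrt n+\sqrt m$.
  \item $P(|N(0,1)|>x)\leq2e^{-x^2/2}$ for $x>0$, and $P(|\chi^2_d/d-1|>x)\leq2e^{-cdx^2}$ for $0<x<1$.
\end{enumerate}
By (C1), $c_n^2=\min_v\|\one_n-Xv\|^2$ lies in $[b_{min}n,n]$. Since $\|w\|=1$, the vectors $\zeta\sim N(0,I_q)$ and $\eta\sim N(0,\Sigma)$ are independent. Also $\|\Sigma\|\leq\|\Sigma\|_\infty\leq b_{max}$.

(a) For $j\in\I_1$, both statistics have numerator $c_n\alpha_j+o_p(\sqrt n)$ and denominator $O_p(1)$, and $|c_n\alpha_j|\geq c\sqrt n$. So both tests reject with probability tending to one, uniformly in $j$. Averaging over $\I_1$ proves (a); if $m_1=0$, both powers are zero.

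(b) For $j\in\I_0$, we have $t_{ora,j}\sim N(0,1)$ and $t_{adj,j}=t_{ora,j}+o_p(1)$. As the normal law has no atoms, the two decisions differ with probability tending to zero, uniformly in $j$. Together with (a), the total number $N$ of differing decisions satisfies $\E N=o(m)$. If $R_{ora}\geq1$, then
\begin{equation*}
  |\FDP_{ora}-\FDP_{adj}|
  =\frac{|V_{ora}-V_{adj}+\FDP_{adj}(R_{adj}-R_{ora})|}{R_{ora}}\leq\frac{2N}{R_{ora}}.
\end{equation*}
The left side is at most one, so it suffices to show that $R_{ora}\geq cm$ w.h.p. Let $f(x)=\min\{1,\max\{|x|-\psi,0\}\}$, so that $R_{ora}\geq\sum_jf(t_{ora,j})$. Each $t_{ora,j}$ is normal with unit variance, so this sum has mean at least $m\Phi(-\psi-1)$. It is a $C\sqrt m$-Lipschitz function of $\eta$, so its variance is $O(m)$ by (F1). Chebyshev's inequality finishes the proof.\qed

\section{Proof of Proposition \ref{pro:pca}}
\label{app:pca}

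In an orthonormal basis of the range of $Q(\widetilde X)$, the matrix $n\hO$ is a sum of $n-p-1$ independent copies of $yy'$ with $y\sim N(0,\Omega)$. We have $\Omega_{jj}\leq C$, and $\E\|yy'v\|^2\leq3\tr(\Omega)\,v'\Omega v$ by the Cauchy--Schwarz inequality. Adding variance and squared bias gives, for nonrandom $v$,
\begin{equation}\label{equ:mom}
  \E\|(\hO-\Omega)v\|^2\leq\frac{Cm}{n}\,v'\Omega v\quad\text{and}\quad
  \E(\hO_{jj}-\Omega_{jj})^2\leq\frac Cn.
\end{equation}
Put $W=\hO-\Gamma'\Gamma=\Sigma+(\hO-\Omega)$ and $\delta^2=1/m+1/n$. By (\ref{equ:mom}), each column of $W$ satisfies
\begin{equation}\label{equ:W}
  \E\|W_j\|^2\leq Cm\delta^2,\quad\text{and hence}\quad\|W\|\leq\|W\|_F=o_p(m).
\end{equation}

(a) The $q$ nonzero eigenvalues of $\Gamma'\Gamma$ lie in $[cm,Cm]$ by (C4). By Weyl's inequality, $\hat\lambda_1,\ldots,\hat\lambda_q$ are within $o_p(m)$ of them. Therefore $\rho_q=\tr\hO-\tr\Gamma'\Gamma+o_p(m)=\tr\Sigma+o_p(m)$ also lies in $[cm,Cm]$ w.h.p. On the kernel of $\Gamma$, which has codimension $q$, we have $\widetilde Yv=Q(\widetilde X)Ev$. The min-max principle and (F2) thus give $\hat\lambda_{q+1}\leq\|E\|^2/n=O_p(m\delta^2)$. Consequently, w.h.p.,
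\begin{equation*}
  IC(k)-IC(q)\geq
  \begin{cases}
    \log(1+\hat\lambda_q/\rho_q)-qg\geq c-qg,&k<q,\\
    g+\log(1-\kappa\hat\lambda_{q+1}/\rho_q)=g-O_p(\delta^2),&q<k\leq\kappa.
  \end{cases}
\end{equation*}
Both bounds are positive w.h.p., because $g\to0$ and $g/\delta^2\to\infty$. From now on we work on the event $\mathcal G$ described in (a).

(b) Let $L=D^{-1/2}U'$ and $A=L\Gamma'$, so that $\|L\|\leq C/\sqrt m$. The eigenvector equation says that $\hG=L\hO$ and $L\hO L'=I_q$. Substituting $\hO=\Gamma'\Gamma+W$ yields
\begin{equation*}
  \hG=A\Gamma+LW\quad\text{and}\quad AA'=I_q-LWL'=I_q+o_p(1).
\end{equation*}
Since $A$ is square, $A'A=I_q+o_p(1)$ too. Now $\check\gamma_j-\gamma_j=(A'A-I_q)\gamma_j+A'LW_j$, and (b) follows from (\ref{equ:W}) and Markov's inequality.

(c) Part (b) with $\I=\{j\}$ gives $\|\hat\gamma_j\|=\|\gamma_j\|+o_p(1)$. By (\ref{equ:mom}), $\hat\sigma_j^2=\Omega_{jj}-\|\gamma_j\|^2+o_p(1)=\sigma_j^2+o_p(1)$.

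(d) The matrix $\Omega$ maps $\ker\Pi$ into itself, with norm $\lambda_{q+1}(\Omega)\leq\|\Sigma\|\leq b_{max}$ there. Let $\omega\leq1$ be the supremum of $(\E[1_{\mathcal G}\|U'v\|^2])^{1/2}$ over nonrandom unit vectors $v\in\ker\Pi$. Taking $L_2$ norms on $\mathcal G$ in
\begin{equation*}
  DU'v=U'\Omega v+U'(\hO-\Omega)v
\end{equation*}
and using (\ref{equ:mom}), we obtain $cm\,\omega\leq b_{max}\,\omega+C\sqrt{m/n}$. Hence $\omega=O(1/\sqrt{mn})$. Apply this to each column of $(I_m-\Pi)M$ and sum the squares.\qed

\section{Proof of Theorem \ref{the:fdp}}
\label{app:the}

\paragraph{The regression.}
Let $\I$ be a nonrandom set of size $\ell\to\infty$ with $\lambda_q(\Gamma Q_\I\Gamma')\geq c\ell$, and let $\K\subset\I$ be a random set with $|\I\setminus\K|=o_p(\ell)$. We claim that, simultaneously for all $\J$ with $\K\subset\J\subset\I$, the eigenvalues of $\cG Q_\J\cG'$ lie in $[c\ell,C\ell]$ w.h.p., and
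\begin{equation}\label{equ:ls}
  \check\zeta_\J-\zeta=c_n(\cG Q_\J\cG')^{-1}\cG Q_\J\alpha+o_p(1),
\end{equation}
where the supremum of the remainder over $\J$ is $o_p(1)$.

The means of $\gamma_j$ over $\J$ and over $\I$ differ by at most $2b_{max}|\I\setminus\J|/\ell$. Comparing columns gives $\|\Gamma Q_\J-\Gamma Q_\I\|_F^2\leq8b_{max}^2|\I\setminus\K|$. With Proposition \ref{pro:pca}(b), it follows that
\begin{equation}\label{equ:pert}
  \sup_\J\|\cG Q_\J-\Gamma Q_\I\|=o_p(\sqrt\ell),
\end{equation}
which proves the claim on eigenvalues. Next write $\vartheta=\cG'\zeta+c_n\alpha+\xi$, where $\xi=\eta+(\Gamma-\cG)'\zeta$. Only the coordinates in $\I$ matter. On them, $\eta$ has norm $O_p(\sqrt\ell)$ and $\xi-\eta$ has norm $o_p(\sqrt\ell)$. So (\ref{equ:pert}) gives $\cG Q_\J\xi=\Gamma Q_\I\eta+o_p(\ell)$ uniformly in $\J$. Since $\E\|\Gamma Q_\I\eta\|^2\leq\|\Sigma\|\|\Gamma Q_\I\|_F^2\leq C\ell$, equation (\ref{equ:ls}) follows.

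\paragraph{The FAT-DW.}
Take $\K=\I=\{1,\ldots,m\}$. By (\ref{equ:ls}),
\begin{equation}\label{equ:b}
  \check\zeta-\zeta=b+o_p(1),\qquad b=c_n[\cG Q(\one_m)\cG']^{-1}A'D^{1/2}U'a.
\end{equation}
W.h.p., $\|b\|$ lies between two constant multiples of $\sqrt{n/m}\,\|U'a\|$. Proposition \ref{pro:pca}(d) and $\|a\|=o(m)$ give
\begin{equation}\label{equ:Ua}
  \sqrt{n/m}\;U'a=\sqrt{n/m}\;U'\Pi a+o_p(1).
\end{equation}
Thus (C7) implies $b=o_p(1)$, and Proposition \ref{pro:ora}(b) yields (\ref{equ:fdp}). Without (C7), we still have $cm\|\Pi a\|\leq\|\Omega a\|\leq C\sqrt m\,\|\Gamma a\|+C\|a\|$, so (C3) gives
\begin{equation*}
  \sqrt{n/m}\,\|\Pi a\|=o(1)+O(\sqrt n\,m^{h-3/2}).
\end{equation*}
The right side is always $o(\sqrt n)$, which yields (\ref{equ:pow}) by Proposition \ref{pro:ora}(a). It is $o(1)$ when $n=o(m^{3-2h})$. If $\Sigma$ is a multiple of $I_m$, then $\Pi$ projects onto the range of $\Gamma'$, so $\|\Pi a\|\leq C\|\Gamma a\|/\sqrt m$ and (C7) again follows from (C3).

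\paragraph{The AdaFAT.}
By (F3), a union bound and $\log m=o(n)$,
\begin{equation}\label{equ:screen}
  \max_j|\vartheta_j-c_n\alpha_j|=o_p(\sqrt n)\quad\text{and}\quad
  \max_j|\hat s_j^2-\Omega_{jj}|=o_p(1).
\end{equation}
As $\psi_+=o(\sqrt n)$, no alternative survives (S1), that is, $\J_0\subset\I_0$ w.h.p. Take $\I=\I_0$ and
\begin{equation*}
  \K=\{j\in\I_0:\ |\vartheta_j|+\|\check\gamma_j\|(\|\zeta\|+1)<\psi_-\hat\sigma_j\}.
\end{equation*}
The left side of the inequality is $O_p(1)$ and $\psi_-\to\infty$, so $\E|\I_0\setminus\K|=o(m_0)$. Because $Q_\J\alpha=0$ for $\J\subset\I_0$, equation (\ref{equ:ls}) gives
\begin{equation}\label{equ:sup}
  \sup_{\K\subset\J\subset\I_0}\|\check\zeta_\J-\zeta\|=o_p(1).
\end{equation}
Work on the event that this supremum is at most one, $\J_0\subset\I_0$ and $\inf_r\psi_r\geq\psi_-$. Since $\hat s_j\geq\hat\sigma_j$, we have $\K\subset\J_0$. If $\K\subset\J_r\subset\I_0$, then $\|\check\zeta_{\J_r}\|\leq\|\zeta\|+1$. By the definition of $\K$, step (S2) then removes no member of $\K$, and so $\K\subset\J_{r+1}\subset\I_0$. By induction, (\ref{equ:sup}) covers every pass, and Proposition \ref{pro:ora} gives (\ref{equ:fdp}) and (\ref{equ:pow}).\qed

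\section{Proof of Proposition \ref{pro:nec}}
\label{app:nec}

For $m_1\geq1$, we have $\FDP_{adj}\geq V_{adj}/(V_{adj}+m_1)$ and $\FDP_{ora}\leq V_{ora}/(V_{ora}+m_1)+1-\POW_{ora}$. Therefore
\begin{equation}\label{equ:low}
  |\FDP_{adj}-\FDP_{ora}|\geq\frac{m_1}{m^2}(V_{adj}-V_{ora})-(1-\POW_{ora}),
\end{equation}
the case $V_{adj}<V_{ora}$ being trivial. Here $\E V_{ora}=tm_0$ and $\E\,\POW_{ora}\to1$.

Sufficiency of (C7) is part of Theorem \ref{the:fdp}. If (C7) fails, pass to a subsequence on which $\sqrt{n/m}\,\|\Pi a\|\geq c$. Write $\Pi=U_0U_0'$ with $U_0'U_0=I_q$. Proposition \ref{pro:pca}(d) with $M=I_m$ gives $U'\Pi U=I_q+o_p(1)$. So all singular values of the square matrix $U'U_0$ tend to one, and $\|U'\Pi a\|=(1+o_p(1))\|\Pi a\|$. By (\ref{equ:b}) and (\ref{equ:Ua}), $\|b\|\geq c$ w.h.p.

For $j\in\I_0$, the numerator of $t_{adj,j}$ is $\eta_j-\check\gamma_j'b+o_p(1)$. Both $\check\gamma_j$ and $b$, set to zero where undefined, are functions of $\hO$. This matrix is independent of $(\zeta,\eta)$, by normality and $Q(\widetilde X)w=0$. Hence $\eta_j-\check\gamma_j'b$ has a bounded density, and uniformly in $j$,
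\begin{equation*}
  P(|t_{adj,j}|\geq\psi)=\E\,\beta(\check\gamma_j'b/\sigma_j)+o(1),\qquad
  \beta(x)=P(|N(x,1)|\geq\psi).
\end{equation*}
The function $\beta$ is even and increasing in $|x|$, with $\beta(0)=t$ and $\beta''(0)>0$. So $\beta(x)\geq t+c\min\{x^2,1\}$. Put $v=b/\|b\|$, or any unit vector if $b=0$. As $\|b\|\geq c$ w.h.p., $\check\gamma_j=\gamma_j+o_p(1)$ and $\gamma_j$ is bounded, the rejection probability is at least $t+c\,\E(\gamma_j'v)^2-o(1)$. Summing over $\I_0$ gives $\E V_{adj}\geq tm_0+cm$ for large $m$ and $n$. By (\ref{equ:low}), conclusion (\ref{equ:fdp}) fails.\qed

\section{Proof of Proposition \ref{pro:fix}}
\label{app:fix}

In both parts (\ref{equ:screen}) holds, so $\J_0\subset\I_0$ w.h.p.

(a) We show that the estimate stays bounded when $\zeta$ is large. Put $u=\sqrt2\,\psi_0$, so that $\max_j|\psi_0\hat s_j-u|=o_p(1)$. For $j\in\I_0$, put $\xi_j=\gamma_j\vartheta_j=\zeta+\gamma_j\eta_j$. Fix $0<\epsilon<\min\{1,\psi_-\}$, to be chosen below. The law $N(z,1)$ conditioned on $[-u,u]$ has density proportional to $e^{zx-x^2/2}$. Hence, for all sufficiently large $z_0$, it gives mass at least $1-\epsilon/2$ to $[u-\epsilon,u]$ whenever $z\geq z_0$ and $u\in[\sqrt2\psi_-,\sqrt2\psi_+]$. Condition on $\F=\{z_0\leq\zeta\leq z_0+1\}$. This event has a fixed positive probability, so all earlier statements in probability remain valid. Let
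\begin{equation*}
  \K=\{j\in\J_0:\ |\xi_j-u|\leq\epsilon,\ |\check\gamma_j-\gamma_j|\leq\epsilon,\ \hat\sigma_j\geq1/2\}.
\end{equation*}
By Proposition \ref{pro:pca}, the last two requirements exclude $o_p(m)$ indices. Apply the Glivenko--Cantelli theorem to the i.i.d.\ variables $\gamma_j\eta_j$ in each of the two null blocks. W.h.p., in each block, $\K$ contains at least $cm$ indices and at least a fraction $1-\epsilon$ of those in $\J_0$. Here $c$ depends on $z_0$.

Let $\K\subset\J\subset\J_0$. Then $\Gamma Q_\J\Gamma'\geq cm$ and $\|Q_\J\vartheta\|=O_p(\sqrt m)$. By Proposition \ref{pro:pca}(b), uniformly in $\J$,
\begin{equation*}
  \check\zeta_\J=\frac{\Gamma Q_\J\vartheta}{\Gamma Q_\J\Gamma'}+o_p(1)
  =\frac{\bar\xi_++\bar\xi_-}{2}+o_p(1),
\end{equation*}
where $\bar\xi_\pm$ is the mean of $\xi_j$ over $\{j\in\J:\gamma_j=\pm1\}$. W.h.p.\ $|\xi_j|\leq2u$ on $\J_0$, so both means are within $\epsilon+3u\epsilon$ of $u$. Thus w.h.p., for all such $\J$ and all $j\in\K$,
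\begin{equation*}
  |\check\zeta_\J-u|\leq C_1\epsilon\quad\text{and}\quad
  |\vartheta_j-\check\gamma_j\check\zeta_\J|
  \leq|\xi_j-\check\zeta_\J|+\epsilon|\check\zeta_\J|\leq C_2\epsilon,
\end{equation*}
where $C_1$ and $C_2$ depend only on $\psi_+$. Choose $\epsilon$ with $C_2\epsilon<\psi_-/2$. By induction no member of $\K$ is ever removed. So every pass has $|\check\zeta_{\J_r}|\leq C_3=\sqrt2\psi_++C_1$, a bound that does not depend on $z_0$.

Each null therefore has $|t_{adj,j}|\geq(z_0-|\eta_j|-2C_3)/2$ w.h.p. For $z_0$ large enough, this gives $\E[V_{adj}\mid\F]\geq m_0(1+t)/2-o(m)$, while $\E[V_{ora}\mid\F]=tm_0$. Since $m_0=m_1=m/2$, inequality (\ref{equ:low}) yields
\begin{equation*}
  \liminf\E|\FDP_{adj}-\FDP_{ora}|\geq P(\F)(1-t)/8>0.
\end{equation*}

(b) By (\ref{equ:screen}), there is $c_0\in(0,1]$ such that, w.h.p., $1_{\{j\in\J_0\}}\geq f(\vartheta_j)$ for all $j$, where $f(x)=\max\{c_0-|x|,0\}$. Put $d_j=(1,\gamma_j')'$. Condition (C8) and the boundedness of the loadings give $\lambda_{q+1}(\sum_{j\in\I_0}d_jd_j')\geq cm_0$. Fix $T>0$ and condition on $\zeta$ with $\|\zeta\|\leq T$; constants may now depend on $T$. Then $\E[f(\vartheta_j)\mid\zeta]\geq c$ on $\I_0$, and by (F1) each entry of $\sum_{j\in\I_0}f(\vartheta_j)d_jd_j'$ has conditional variance $O(m_0)$. Hence, w.h.p.\ on $\{\|\zeta\|\leq T\}$, for all $v\in\mathbb{R}^q$,
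\begin{equation*}
  v'\Gamma Q_{\J_0}\Gamma'v=\min_s\sum_{j\in\J_0}(s+v'\gamma_j)^2\geq cm_0\|v\|^2.
\end{equation*}
By Proposition \ref{pro:pca}(b) with $\I=\I_0$, the same holds for $\cG$. Since $\|Q_{\J_0}\vartheta\|=O_p(\sqrt{m_0})$ and $T$ is arbitrary, $\check\zeta_{\J_0}=O_p(1)$. Proposition \ref{pro:ora}(a) gives (\ref{equ:pow}).\qed

\end{appendices}

\end{document}
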